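\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\sl Proof}. }

\begin{document}

\title{Weight Hierarchy, List Size and Error-Correction Capability of Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the number of words of an arbitrary binary linear code in a Hamming ball of relative radius less than $1/2$, using only its generalized Hamming weights. When the dimension $k$ tends to infinity, the lists have size $2^{o(k)}$ at every fixed relative radius below $1/2$ if and only if all subcodes of dimension proportional to $k$ have almost full support. If their relative distance stays away from $0$, such codes correct almost all errors up to the limit found by Dib and Rodier for Reed-Muller codes. So do all doubly transitive codes of length $N$ with $k\to\infty$ and $\log k=o(\sqrt{\log N})$.
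\end{abstract}

\section{Introduction}

Let $C$ be a binary linear code of length $N$ and dimension $k$, with $k$ large and $k/N$ small. A maximum likelihood decoder corrects one error in each coset. By counting, the weight up to which it corrects most errors is asymptotically at most
\begin{equation}\label{limit}
\frac N2-\sqrt{\frac{Nk\ln 2}{2}} .
\end{equation}

Helleseth, Kl\o ve and Levenshtein \cite{hkl} called asymptotically optimal the codes which reach this limit, and showed that the Reed-Muller codes of orders 1 and 2 do. Dib and Rodier \cite{dr} proved it for every fixed order. They also pointed out that (\ref{limit}) is the typical distance from a Boolean function to the code, as established by Schmidt \cite{sc}. Both results rest on a theorem of Kaufman, Lovett and Porat \cite{klp}, by which only $2^{o(k)}$ codewords have a relative weight bounded away from $1/2$. That theorem and its refinements \cite{asw,ss} are proved by differentiating polynomials.

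Here we determine which linear codes have this property. There is one obvious obstruction: a large subcode vanishing on a positive proportion of the coordinates contains many light words. We show that it is the only one. This follows from a bound on the list size which holds for every binary linear code, every received word and every radius below $N/2$. We deduce that the limit (\ref{limit}), in both of its meanings, requires no algebraic structure besides linearity.

The earlier general methods do not reach this conclusion. The Johnson bound stops at a radius fixed by the minimum distance. Generalized weights were used for list decoding of product and interleaved codes in \cite{ggr}, and supports of subcodes control the counting bound of Khanna, Putterman and Sudan \cite{kps}. But at a fixed relative radius, the argument which samples coordinates pays a constant factor for each dimension. The bound of Rao and Sprumont for transitive codes \cite{rs} is also exponential in $k$. The comparisons with the erasure channel \cite{sa,hss,bh} lose a constant factor in the second term of (\ref{limit}). The closest work in spirit is on approximate duality \cite{bz,blr,lee}, where one looks for a constant submatrix in a biased matrix of rank $k$ over $\F$. The statements of that kind keep at best a proportion $2^{-\Theta(\sqrt k)}$ of the rows and of the columns, whereas we must keep a constant proportion of the columns.

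Our proof is entropic. It uses the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners and Tao \cite{ggmt} and the theorem of Cohen and Zakharov on moderate doubling \cite{cz}. It gives no efficient decoder, and we do not try to make the constants small.

\section{Presentation}

We write $\log$ for the logarithm in base 2, $wt$ for the weight and $d(\cdot,\cdot)$ for the Hamming distance. All codes are binary, linear and nonzero.

\subsection{Weight hierarchy and lists}

The support of a subcode is the set of coordinates where it does not vanish identically. For $1\le j\le k$, the generalized weight $d_j$ is the least size of the support of a subcode of dimension $j$ \cite{we}. The $d_j$ increase strictly, and $d_1$ is the minimum distance. We put
$$\ell_j=\log\frac{N}{N-d_j},\qquad \Sigma(C)=\sum_{j=1}^k\frac1{\ell_j},$$
with $1/\ell_j=0$ if $d_j=N$. For $0<\rho<1$ the list size is
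$$L_C(\rho)=\max_{f\in\F^N}\#\{g\in C:\ d(f,g)\le(1-\rho)N/2\}.$$

A sequence of codes will be called {\sl wide} if $k\to\infty$ and $d_{\lceil\eps k\rceil}/N\to1$ for every fixed $\eps\in(0,1]$. Since $d_{\lceil k/2\rceil}\le N-\lfloor k/2\rfloor$, a wide sequence has $k=o(N)$.

\subsection{Correctable errors}

As in \cite{hkl}, the correctable error of a coset is its lexicographically first word of least weight. Let $\eps_C(t)$ be the proportion of correctable errors among the words of weight $\lfloor t\rfloor$. This function is nonincreasing \cite[Lemma 2]{hkl}. For $c>0$ put
$$t_c=\frac N2-c\sqrt{\frac{Nk\ln2}2}.$$
A sequence of codes with $k\to\infty$ and $k=o(N)$ is {\sl asymptotically optimal} if $\eps_C(t_c)$ tends to $1$ for every $c>1$ and to $0$ for every $c<1$. By monotonicity this is the notion of \cite{hkl}.

\subsection{Probability and entropy}

Random variables take finitely many values. We write $H$ for the entropy, $I$ for the mutual information and ${\rm KL}$ for the relative entropy, all in bits. If $U$ and $U'$ are independent given $X$, then
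\begin{equation}\label{subadd}
I(X;U,U')\le I(X;U)+I(X;U').
\end{equation}
The letter $G$ denotes a finite vector space over $\F$. For a probability $\mu$ on $G$, the law of a sum of $t$ independent samples is $\mu^{*t}$, and $\|\mu\|_2^2=\sum_x\mu(x)^2$. The constants $K,K_0,K_1,\dots$ are absolute and at least 1.

\section{The results}

\begin{thm}\label{thm1}
There is a constant $K$ such that, for every binary linear code $C$ and every $\rho\in(0,1)$,
$$\log L_C(\rho)\le K+K\sum_{j=1}^k\min\Big(1,\frac{\log(1/\rho)}{\ell_j}\Big).$$
In particular $L_C(\rho)\le2^K\rho^{-K\Sigma(C)}$.
\end{thm}

\begin{thm}\label{thm2}
Every sequence of binary linear codes with $k\to\infty$ and $\Sigma(C)=o(k)$ is asymptotically optimal.
\end{thm}

In the next statement, a sequence of {\sl large subcodes} is a sequence $D\subset C$ with $\dim D/k$ bounded away from $0$, and $f$ is uniform in $\F^N$.

\begin{thm}\label{thm3}
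For a sequence of binary linear codes with $k\to\infty$, the following three properties are equivalent.
\begin{description}
\item[1-] The sequence is wide.
\item[2-] $L_C(\rho)=2^{o(k)}$ for every fixed $\rho\in(0,1)$.
\item[3-] For every sequence of large subcodes $D$,
$$\frac N2-E\,d(f,D)\sim\sqrt{\frac{N\dim D\,\ln2}2}.$$
\end{description}
If moreover $d_1/N$ is bounded away from $0$, they are equivalent to:
\begin{description}
\item[4-] Every sequence of large subcodes is asymptotically optimal.
\end{description}
\end{thm}

\begin{thm}\label{thm4}
If the permutation group of a binary linear code is doubly transitive, then
$$\ell_j\ge\frac{j\log N}{2k\ln(2k)}\qquad(1\le j\le k).$$
A sequence of such codes with $k\to\infty$ is therefore wide if $\log k=o(\log N)$, and asymptotically optimal if $\log k=o(\sqrt{\log N})$.
\end{thm}

The Reed-Muller codes of fixed order $r\ge1$ are doubly transitive and have $k=O(\log^rN)$, so Theorem \ref{thm4} contains the optimality theorem of \cite{dr}.

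\medskip\noindent{\bf Remark.} The bound of Theorem \ref{thm1} is attained up to the value of $K$. Take a rational $p\in(0,1/4]$ and a generator matrix whose columns, counted with multiplicity, are distributed as $k$ independent bits of mean $p$. A system of $j$ independent equations, put in echelon form, holds for a column with probability at most $(1-p)^j$, with equality for coordinate equations. Thus $\ell_j=j\ell_1$. A message of weight $i$ gives a word $g$ with $1-2wt(g)/N=(1-2p)^i\ge2^{-3i\ell_1}$. So if $\lambda=\log(1/\rho)/\ell_1$ lies in $[3,k]$, then $L_C(\rho)\ge\binom{k}{\lfloor\lambda/3\rfloor}$, and both sides of the inequality have the order $\lambda\log(2k/\lambda)$.

\section{Proof of Theorem \ref{thm1}. Counting the codewords in a ball}

We shall apply the following proposition twice, first to the columns of a generator matrix and then to the list itself.

\begin{prop}\label{key}
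There is a constant $K_2\ge20$ with the following property. Let $m=\dim G\ge K_2$, let $\mu$ be a probability on $G$ and let $t\ge1$ be an integer. If $\max\mu^{*t}\ge2^{-3m/5}$, there is a linear subspace $V$ such that
$$\dim V\le3m/4\qquad\hbox{and}\qquad\mu(V)\ge2^{-K_2m/t}.$$
\end{prop}

It is essential that $\mu(V)$ is bounded below by a constant when $t$ is proportional to $m$.

\subsection{Two results from additive combinatorics}

\begin{lem}\label{flat}
Let $\nu$ be a probability on $G$ and $\Delta\ge2$. If $\|\nu*\nu\|_2^2\ge2^{-\Delta}\|\nu\|_2^2$, there is a subspace $W$ with $\dim W\le\log\|\nu\|_2^{-2}+K_0\Delta$, one of whose cosets has $\nu$-measure at least $2^{-K_0\Delta}$.
\end{lem}

\pf The weighted Balog-Szemer\'edi-Gowers lemma, which goes back to Bourgain and Gamburd (see \cite[Lemma 1.4.1]{tao}), gives a set $B$ with $|B+B|\le2^{O(\Delta)}|B|$ and $|B|\le2^{O(\Delta)}\|\nu\|_2^{-2}$, a translate of which has measure at least $2^{-O(\Delta)}$. By \cite[Theorem 1.2]{ggmt}, $B$ is covered by $2^{O(\Delta)}$ cosets of a subspace of size at most $|B|$.

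\medskip
The theorem of Cohen and Zakharov \cite{cz} (see also \cite{pa}) will be used in the following form. For every $\eps>0$ there is $M_0$ such that, if $Y,Y'$ are independent and identically distributed in $G$, there is a subspace $V$ with $\dim V\le M_0H(Y)$ whose projection $\pi:G\to G/V$ satisfies
\begin{equation}\label{cz}
H(\pi Y)\le H(Y+Y')-H(Y)+\eps H(Y).
\end{equation}

\begin{lem}\label{fibre}
For every $\eps>0$ there is $M$ such that, for $Y,Y'$ as above, there is a subspace $V$ with $\dim V\le MH(Y)$ and
$$H(\pi Y\mid\pi Y+\pi Y')\le\eps H(Y).$$
\end{lem}

\pf Note that $H(Y+Y')-H(Y)=H(Y)-H(Y\mid Y+Y')$. Start from $V=0$. As long as the conclusion fails, apply (\ref{cz}) with $\eps/2$ to $\pi Y$ and enlarge $V$ accordingly. This lowers $H(\pi Y)$ by at least $\eps H(Y)/2$, so it happens at most $2/\eps$ times.

\subsection{Cost and size of a pair}

Let $X,Y$ be variables in $G$, in general dependent. We think of $X$ as a step leading from $Y$ to $X+Y$. The {\sl cost} and the {\sl size} of the pair are
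$$\gamma(X,Y)=I(X;Y)+I(X;X+Y),\qquad\sigma(X,Y)=H(Y)+H(X+Y).$$
Conditioning every term on a variable $Z$ defines $\gamma(X,Y\mid Z)$ and $\sigma(X,Y\mid Z)$. We always have $\gamma\le\sigma$ and $H(X)\le\sigma$.

We shall lower the cost and the size in turn, without changing the law of $X$. The choice between a sum and a fibre is borrowed from \cite{ggmt}. Conditioning on a few terms of an exchangeable sequence is a known device for reducing correlations \cite{rt}.

\begin{lem}\label{exch}
Let $X_1,\dots,X_t$ be exchangeable variables in $G$. Put $S_i=X_1+\dots+X_i$, $Z_j=(S_t,X_1,\dots,X_j)$, $e_i=I(X_{i+1};Z_i)$ and
$$T=\sum_{i=0}^{t-1}e_i=tH(X_1)-H(X_1,\dots,X_t\mid S_t).$$
Then $e_0\le\dots\le e_{t-1}$, and $H(S_i)\le T$ for $0\le i\le t$. For $0\le j\le i<t$,
\begin{gather}
I(X_{i+1};S_i)\le e_i,\qquad I(X_{i+1};S_{i+1})\le e_{t-1-i},\label{ea}\\
I(X_{i+1};Z_j)=e_j,\qquad\gamma(X_{i+1},S_i\mid Z_j)\le e_i+e_{t-1-i+j}-2e_j.\label{eb}
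\end{gather}
\end{lem}

\pf By symmetry, the information on one term given by $S_t$ and any $i$ other terms is $e_i$. Hence $e_i$ is nondecreasing. Now $S_i$ is a function of $X_1,\dots,X_i$, and $S_{i+1}$ is a function of $S_t,X_{i+2},\dots,X_t$. This gives (\ref{ea}), and also (\ref{eb}) by the chain rule. For the same reason
$$H(S_i)\le I(X_1,\dots,X_i;\,S_t,X_{i+1},\dots,X_t)\le e_{t-i}+\dots+e_{t-1}\le T.$$

\subsection{Lowering the cost}

\begin{lem}\label{cost}
Let $(X,Y)$ have cost $\gamma$ and size $\sigma$. There are variables $Y^*$ in $G$ and $Z$, jointly distributed with $X$, such that
$$\gamma(X,Y^*\mid Z)\le\frac{399}{400}\gamma,\qquad\sigma(X,Y^*\mid Z)\le844\,\sigma,\qquad I(X;Z)\le2\gamma.$$
\end{lem}

\pf We may assume $\gamma>0$. Put $\theta=1/20$. Let $t$ be the least multiple of 20 with $t\gamma\ge400\sigma$, so that $t\gamma\le420\sigma$, and let $j=\theta t$.

Consider the Markov chain $Y_0,\dots,Y_t$ in which all the pairs $(Y_{2i},Y_{2i+1})$ and $(Y_{2i+2},Y_{2i+1})$ have the law of $(Y,X+Y)$. Each increment $\xi_i=Y_{i-1}+Y_i$ has the law of $X$, and
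$$H(\xi_1,\dots,\xi_t\mid Y_0)=\sum_{i=1}^tH(\xi_i\mid Y_{i-1})=tH(X)-t\gamma/2.$$
Conditioning also on $Y_t$ lowers this entropy by at most $\sigma$, and determines the sum of the increments. Let $X_1,\dots,X_t$ be the increments in an independent uniform random order. This does not lower their entropy given their sum. Lemma \ref{exch} therefore applies with
$$T\le t\gamma/2+\sigma\le t\gamma(1/2+\theta^2),\qquad T\le211\sigma.$$
Each pair constructed below has size at most $4T\le844\sigma$. When $Z$ is not specified, it is constant.

\medskip\noindent{\sl Case where $e_j\ge2\theta\gamma$.}
Averaging (\ref{eb}) over $j\le i<t$, we find $i$ with
$$\gamma(X_{i+1},S_i\mid Z_j)\le\frac{2T}{t-j}-2e_j\le\Big(\frac{1+2\theta^2}{1-\theta}-4\theta\Big)\gamma\le0.9\,\gamma.$$
Moreover $I(X_{i+1};Z_j)=e_j\le T/(t-j)\le\gamma$. We take the triple $(X_{i+1},S_i,Z_j)$.

\medskip\noindent{\sl Case where $e_i+e_{t-1-i}\le(1-\theta^2)\gamma$ for some $i$.}
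By (\ref{ea}) the pair $(X_{i+1},S_i)$ is suitable.

\medskip\noindent{\sl Remaining case.}
The $t$ numbers $e_i+e_{t-1-i}-(1-\theta^2)\gamma$ are positive, and their sum is at most $3\theta^2t\gamma$. One of those with $i<j$ is thus at most $3\theta\gamma$. For this index $e_i\le e_j<2\theta\gamma$. Writing $(X,U)$ for $(X_{i+1},S_i)$, we get
$$I(X;U)\le0.1\,\gamma,\qquad\gamma(X,U)\le1.15\,\gamma.$$
Let $U'$ be a conditionally independent copy of $U$ given $X$, and put $Q=X+U+U'$.

If $I(X;Q)\le0.75\,\gamma$, we take $Y^*=U+U'$. By (\ref{subadd}) its cost is at most $2I(X;U)+I(X;Q)\le0.95\,\gamma$.

Otherwise we take $Y^*=U$ and $Z=Q$. The pair $(U,Q)$ is a function of $(U,X+U')$, and $(X+U,Q)$ is a function of $(X+U,U')$. By (\ref{subadd}), both $I(X;U,Q)$ and $I(X;X+U,Q)$ are at most $\gamma(X,U)$. Hence $I(X;Q)\le1.15\,\gamma$ and
$$\gamma(X,U\mid Q)\le2\big(\gamma(X,U)-I(X;Q)\big)\le0.8\,\gamma.$$

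\subsection{Lowering the size}

In the next lemma the factor 4 does not depend on $\eps$. This will allow us to combine the two operations.

\begin{lem}\label{size}
Let $\eps>0$, let $M$ be as in Lemma \ref{fibre}, and let $(X,Y)$ have cost $\gamma$ and size $\sigma$. There are a variable $Z$ and a subspace $V$ determined by $Z$, with projection $\pi$, such that
\begin{gather*}
\gamma(\pi X,\pi Y\mid Z)\le4\gamma,\qquad\sigma(\pi X,\pi Y\mid Z)\le\eps\sigma+2\gamma,\\
I(X;Z)\le2\gamma,\qquad E\dim V\le M\sigma.
\end{gather*}
\end{lem}

\pf Let $Y'$ be a conditionally independent copy of $Y$ given $X$. For each value $x$ of $X$, let $V_x$ be the subspace given by Lemma \ref{fibre} for the law of $Y$ given $X=x$. The subspace $V_X$ could reveal too much about $X$. So we resample, as in the entropic Balog-Szemer\'edi-Gowers lemma \cite{ggmt}: let $X'$ be a conditionally independent copy of $X$ given $(Y,Y')$, and put
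$$V=V_{X'},\qquad Z=\big(X',\pi(Y+Y')\big).$$
The triples $(X',Y,Y')$ and $(X,Y,Y')$ have the same law, and $H(Y\mid X)\le\sigma/2$. Therefore $E\dim V\le M\sigma$ and $H(\pi Y\mid Z)\le\eps\sigma/2$.

By (\ref{subadd}),
$$I(X;\pi Y,Z)\le I(X;Y,Y',X')=I(X;Y,Y')\le2I(X;Y)\le2\gamma.$$
Since $Y+Y'=(X+Y)+(X+Y')$, we also have
\begin{align*}
I(X;\pi(X+Y),Z)&\le I(X;X+Y,X+Y',X')\\
&\le I(X;X+Y,X+Y')+I(X';X,Y,Y')\\
&\le2I(X;X+Y)+2I(X;Y)=2\gamma,
\end{align*}
where we used $I(X';X,Y,Y')=I(X';Y,Y')$. These two inequalities bound $I(X;Z)$ and the new cost. The bound on the size follows from
$$H(\pi(X+Y)\mid Z)=I(\pi X;\pi(X+Y)\mid Z)+H(\pi Y\mid\pi X,Z)\le2\gamma+\eps\sigma/2.$$

\subsection{Concentration of a random walk on a subspace}

\begin{lem}\label{affine}
Let $(X,Y)$ have cost $\gamma$ and size $\sigma$, and let $\eta>0$. There is a random affine subspace $F$ containing $X$ such that
$$I(X;F)\le K'\gamma+\eta,\qquad E\dim F\le K'\sigma,$$
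where $K'\ge1$ is an absolute constant.
\end{lem}

\pf We maintain a variable $Z$, a subspace $V$ determined by $Z$, with projection $\pi$, and a variable $Y$ in $G/V$. The current cost and size are those of $(\pi X,Y)$ given $Z$. At the start $Z$ is constant and $V=0$.

To apply Lemma \ref{cost} or Lemma \ref{size}, we apply it in $G/V$ separately for each value of $Z$. We draw the new variables from their conditional law given $(\pi X,Z)$, append the new conditioning variable $Z^*$ to $Z$, and pull any new subspace back to $G$. Then $I(X;Z)$ increases by $I(\pi X;Z^*\mid Z)$. The bounds in the two lemmas are linear, so they remain true after averaging over $Z$.

Fix $n_0$ with $(399/400)^{n_0}\le1/16$. A round consists of $n_0$ applications of Lemma \ref{cost}, followed by one of Lemma \ref{size} with $\eps=844^{-n_0}/4$. A round starting from cost $\gamma'$ and size $\sigma'$ ends with cost at most $\gamma'/4$ and size at most
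$$\sigma'/4+\gamma'/8\le\sigma'/2.$$
It increases $I(X;Z)$ by $O(\gamma')$ and $E\dim V$ by $O(\sigma')$, with absolute constants. Summing the geometric series, after $n$ rounds we have
$$I(X;Z)\le K'\gamma,\qquad E\dim V\le K'\sigma,\qquad H(\pi X\mid Z)\le2^{-n}\sigma.$$
The coset $F=X+V$ is determined by $(Z,\pi X)$. Thus $I(X;F)\le K'\gamma+2^{-n}\sigma$, and it suffices to take $n$ large.

\begin{lem}\label{walk}
If $\max\mu^{*t}\ge2^{-R}$, there is an affine subspace $F$ with
$$\dim F+t\log\frac1{\mu(F)}\le K_1R.$$
\end{lem}

\pf Let $X_1,\dots,X_t$ be independent samples of $\mu$, conditioned on their sum being a most likely value $s$. They are exchangeable and $S_t$ is constant. With $T$ as in Lemma \ref{exch},
$$T+t\,{\rm KL}(X_1\|\mu)={\rm KL}\big((X_1,\dots,X_t)\,\|\,\mu^{\otimes t}\big)=\log\frac1{\mu^{*t}(s)}\le R.$$
By (\ref{ea}), one of the pairs $(X,Y)=(X_{i+1},S_i)$ has cost at most $2T/t$, and its size is at most $2T$. Let $F$ be given by Lemma \ref{affine}. A law carried by a set $B$ has relative entropy at least $\log(1/\mu(B))$ with respect to $\mu$. Applied to the law of $X$ given $F$, this yields
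$$E\log\frac1{\mu(F)}\le{\rm KL}(X\|\mu)+I(X;F).$$
The mean of $\dim F+t\log(1/\mu(F))$ is therefore at most $4K'R+t\eta$. There are finitely many affine subspaces, so we may let $\eta$ tend to $0$.

\medskip\noindent{\sl Proof of Proposition \ref{key}.}
Fix an integer $J\ge10K_0(1+K_1)$ and put $K_2=2^{J+2}$. If $t<K_2$, the span of a most likely point of $\mu$ has measure at least $2^{-m}$ and is suitable.

Suppose $t\ge K_2$, and put $s_0=\lfloor t/2^{J+1}\rfloor\ge t/K_2$. If $2s\le t$, then
$$2^{-3m/5}\le\max\mu^{*t}\le\max\mu^{*2s}\le\|\mu^{*s}\|_2^2\le1.$$
This holds for $s=s_0,2s_0,\dots,2^Js_0$. Hence for one of the first $J$ of these values, $\nu=\mu^{*s}$ satisfies the hypothesis of Lemma \ref{flat} with $\Delta=m/J\ge2$. We obtain a subspace $W$ of dimension at most $3m/5+K_0\Delta$.

Apply Lemma \ref{walk} to the image of $\mu$ in $G/W$, with $s$ steps and $R=K_0\Delta$, and pull the result back to $G$. We get an affine subspace $F$ with
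\begin{gather*}
\dim F\le3m/5+K_0(1+K_1)\Delta\le7m/10,\\
\mu(F)\ge2^{-K_0K_1\Delta/s}\ge2^{-m/s}\ge2^{-K_2m/t}.
\end{gather*}
Its linear span has dimension at most $7m/10+1\le3m/4$.

\subsection{End of the proof of Theorem \ref{thm1}}

Fix $f\in\F^N$, and let $A$ be the set of codewords at distance at most $(1-\rho)N/2$ from $f$. We may assume that $A$ is not empty. Put $r=\log(1/\rho)$ and $\phi(y)=\min(1,r/\ell_{\lceil y\rceil})$ for $0<y\le k$. The function $\phi$ is nonincreasing.

\begin{lem}\label{step}
Let $D$ be a subcode of dimension $m\ge K_2$ which meets $A$. There is a subcode $D'\subset D$ of dimension at most $3m/4$ such that
$$|A\cap D'|\ge2^{-20K_2^2\,m\,\phi(m/4)}\,|A\cap D|.$$
\end{lem}

\pf Choose a generator matrix of $D$, with columns $x_1,\dots,x_N\in\F^m$, and identify $u\in\F^m$ with the word $(u\cdot x_i)_i$. Let $\mu$ be the law of a random column, and put $\ell=\ell_{\lceil m/4\rceil}$.

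If $\dim V\le3m/4$, the subcode $V^\perp$ has dimension at least $m/4$ and vanishes on $\mu(V)N$ coordinates. Hence $\mu(V)\le2^{-\ell}$. Taking for $V$ the span of a most frequent column, we see that $\ell\le m$. Put $t=\lfloor K_2m/\ell\rfloor+1$, so that $K_2m/\ell<t\le2K_2m/\ell$. The conclusion of Proposition \ref{key} is then false for $\mu$, and therefore
\begin{equation}\label{mix}
\max\mu^{*t}<2^{-3m/5}.
\end{equation}

If $tr>m/10$, then $\phi(m/4)\ge1/(20K_2)$, and we take for $D'$ the span of one word of $A\cap D$. Suppose now that $tr\le m/10$. Then $r<\ell$, so $\phi(m/4)=r/\ell$.

Let $\nu$ be the uniform law on $A\cap D$, and $\hat\nu(x)=\sum_u\nu(u)(-1)^{u\cdot x}$. Take independent uniform coordinates $i_1,\dots,i_t$. Every $u\in A\cap D$ satisfies
$$E\,(-1)^{f_{i_1}+\dots+f_{i_t}+u\cdot(x_{i_1}+\dots+x_{i_t})}\ge\rho^t.$$
Averaging over $u$ gives $\sum_x\mu^{*t}(x)|\hat\nu(x)|\ge2^{-tr}$.

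Let $s$ be the largest even integer with $str\le m/5$, so that $s\ge m/(10tr)$. By Fourier inversion, (\ref{mix}) and Jensen's inequality,
$$\nu^{*s}(0)=2^{-m}\sum_x\hat\nu(x)^s\ge2^{-2m/5}\sum_x\mu^{*t}(x)|\hat\nu(x)|^s\ge2^{-2m/5-str}\ge2^{-3m/5}.$$
Proposition \ref{key}, applied to $\nu$, gives a subspace $D'$ of dimension at most $3m/4$ with
$$\log\frac1{\nu(D')}\le\frac{K_2m}s\le10K_2tr\le20K_2^2\,m\,\frac r\ell.$$
This proves the lemma.

\medskip
Starting from $C$, we apply Lemma \ref{step} until the dimension is less than $K_2$. Let $m_0,m_1,\dots$ be the dimensions at which it is applied. Since $m_{i+1}\le3m_i/4$, the intervals $(3m_i/16,\,m_i/4]$ are disjoint. Hence
$$\sum_im_i\,\phi(m_i/4)\le16\int_0^k\phi(y)\,dy=16\sum_{j=1}^k\phi(j).$$
It follows that $\log|A|\le K_2+320K_2^2\sum_j\phi(j)$, which is Theorem \ref{thm1}.

\section{The error correction capability function}

\subsection{Proof of Theorem \ref{thm2}. Reduction to two cases}

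As $j/\ell_j\le\Sigma(C)$, a sequence with $k\to\infty$ and $\Sigma(C)=o(k)$ is wide, and so has $k=o(N)$.

Whenever $k\to\infty$ and $k=o(N)$, the moderate deviation estimate for the binomial law \cite[Section 3.7]{dz} gives, for fixed $c>0$,
\begin{equation}\label{ball}
\#\{e:\ wt(e)\le t_c\}=2^{N-(c^2+o(1))k}.
\end{equation}
There are $2^{N-k}$ correctable errors and $\eps_C$ is nonincreasing. So, as in \cite{hkl,dr}, we have $\eps_C(t_c)\le2^{(c^2-1+o(1))k}$, which tends to $0$ if $c<1$.

Let now $c>1$, and let $e$ be uniform among the words of a given weight $w\le t_c$. A nonzero codeword $g$ is a {\sl rival} of $e$ if $wt(e+g)\le wt(e)$. An error with no rival is correctable.

A word $g$ of weight $b$ is a rival exactly when $e$ has at least $b/2$ ones in the support of $g$. This number of ones is hypergeometric, with mean $bw/N$. By Serfling's inequality \cite{se}, it exceeds its mean by at least $by$, where $y>0$, with probability at most $\exp(-2bNy^2/(N-b+1))$. Taking $y=1/2-w/N$, we obtain
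\begin{equation}\label{rival}
P(g\hbox{ is a rival of }e)\le2^{-c^2kb/(N-b+1)}.
\end{equation}
Fix $\rho\in(0,1)$ with $c^2(1-\rho)>1+\rho$. We call $g$ {\sl light} if $wt(g)\le(1-\rho)N/2$, and {\sl heavy} otherwise.

\subsection{Case where the codewords are heavy}\label{heavy}

By (\ref{rival}), the probability that $e$ has a heavy rival is at most
$$2^k\cdot2^{-c^2k(1-\rho)/(1+\rho+2/N)}.$$
This tends to $0$, uniformly in $w\le t_c$. No hypothesis on the weight hierarchy is used here.

\subsection{Case where the codewords are light}

Choose $\beta$, depending only on $\rho$, such that $\log\frac1{1-2\omega}\le\beta\omega$ for $0\le\omega\le(1-\rho)/2$. Let $g_1,g_2,\dots$ be the nonzero light codewords in order of increasing weight, and put $\omega_i=wt(g_i)/N$.

We have $\ell_1\le\beta\omega_i$, hence $1\le\beta\omega_i\Sigma(C)$. Theorem \ref{thm1}, applied to the ball of centre $0$ and radius $\omega_iN$, gives
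$$\log(i+1)\le K+K\beta\omega_i\Sigma(C)\le\eta k\omega_i,\qquad\hbox{where }\eta=\frac{2K\beta\,\Sigma(C)}k\to0.$$
By (\ref{rival}), the probability that $e$ has a light rival is at most
$$\sum_i2^{-k\omega_i}\le\sum_{i\ge1}(i+1)^{-1/\eta}\to0.$$
Thus $\eps_C(t_c)\to1$, and Theorem \ref{thm2} is proved.

\subsection{The distance from a random word to the code}

Let $f$ be uniform in $\F^N$. In the sum $N-2d(f,g)=\sum_i(-1)^{f_i+g_i}$, the coordinates outside the support of $C$ give a term of mean $0$ which does not depend on $g\in C$. The usual bound on the mean of a maximum of $2^k$ subgaussian variables then gives, for every code,
\begin{equation}\label{max}
\frac N2-E\,d(f,C)\le\sqrt{\frac{d_k\,k\ln2}2}.
\end{equation}

\begin{prop}\label{dist}
If a sequence of codes is wide, or is asymptotically optimal, then $N/2-E\,d(f,C)\sim\sqrt{Nk\ln2/2}$.
\end{prop}

\pf Let $c>1$. In the wide case, let $\cal E$ be the set of words of weight at most $t_c$ which have no heavy rival. By Section \ref{heavy}, it contains almost all the ball. If $e$ is an element of $\cal E$ of greatest weight in its coset, the other elements of $\cal E$ in this coset differ from $e$ by rivals, which must be light. So a coset contains at most $L_C(\rho)$ elements of $\cal E$. For each $\eps\in(0,1]$, Theorem \ref{thm1} gives
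\begin{equation}\label{subexp}
\log L_C(\rho)\le K+K\eps k+\frac{Kk\log(1/\rho)}{\ell_{\lceil\eps k\rceil}},
\end{equation}
and therefore $L_C(\rho)=2^{o(k)}$.

In the asymptotically optimal case, let $\cal E$ be the set of correctable errors of weight at most $t_c$. It contains almost all the ball, and at most one word of each coset.

In both cases, counting the cosets which meet $\cal E$ and using (\ref{ball}), we find
$$P\big(d(f,C)\le t_c\big)\ge2^{-(c^2-1+o(1))k}.$$
By the bounded differences inequality, $P(d(f,C)\le E\,d(f,C)-y)\le e^{-2y^2/N}$ for $y\ge0$. Hence
$$E\,d(f,C)\le t_c+\sqrt{(c^2-1+o(1))Nk\ln2/2}.$$
We let $c$ tend to 1. The opposite inequality is (\ref{max}).

\subsection{Proof of Theorem \ref{thm3}}

The first property implies the second by (\ref{subexp}). Conversely, suppose that, along a subsequence, a subcode of dimension $\lceil\eps k\rceil$ vanishes on at least $\alpha N$ coordinates, with $\eps,\alpha>0$ fixed. The mean of $1-2wt(g)/N$ over this subcode is at least $\alpha$. So this quantity is at least $\alpha/2$ for a proportion at least $\alpha/2$ of its words. Then $L_C(\alpha/2)\ge\alpha2^{\eps k-1}$, and the second property fails.

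The generalized weights of a subcode are at least those of the code. Large subcodes of a wide sequence are therefore wide, and the first property implies the third by Proposition \ref{dist}. For the converse, apply (\ref{max}) to a subcode of dimension $\lceil\eps k\rceil$ whose support has size $d_{\lceil\eps k\rceil}$.

The fourth property implies the third by Proposition \ref{dist}. Finally, if the sequence is wide and $d_1/N$ is bounded away from $0$, the inequality
$$\Sigma(C)\le\frac{\eps k}{\ell_1}+\frac k{\ell_{\lceil\eps k\rceil}}$$
shows that $\Sigma(C)=o(k)$. The same applies to large subcodes, and Theorem \ref{thm2} gives the fourth property.

\subsection{Asymptotic optimality of doubly transitive codes}

We prove Theorem \ref{thm4}. Let $W$ be a subcode of dimension $j$ whose set of common zeros $B_0$ has size $\alpha N$, where $\alpha=2^{-\ell_j}$. We may assume $\alpha>0$. Let $\tau$ be a uniform element of the permutation group of $C$. For a subspace $U$ of $C$ put
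$$\psi(U)=E\dim(U\cap\tau W),\qquad\hbox{and let}\quad\delta=\max_{U\ne0}\frac{\psi(U)}{\dim U}\ge\frac jk.$$
We have $\psi(U+U')+\psi(U\cap U')\ge\psi(U)+\psi(U')$. So the subspaces with $\psi(U)=\delta\dim U$ are closed under sums. The largest of them, $C'$, is nonzero and invariant under the group, and hence has full support.

For a set $B$ of coordinates, let $U_B$ be the space of words of $C'$ vanishing on $B$, and put ${\rm rk}(B)=\dim C'-\dim U_B$. This is at least 1 when $B$ is not empty. The space $U_{B\cap\tau B_0}$ contains $U_B+(C'\cap\tau W)$, so
$$E\,{\rm rk}(B\cap\tau B_0)\le{\rm rk}(B)-\psi(C')+\psi(U_B)\le(1-\delta)\,{\rm rk}(B).$$
Let now $B$ be the intersection of $q=\lceil k\ln(2k)/j\rceil$ independent random images of $B_0$. Then
$$P(B\ne\emptyset)\le E\,{\rm rk}(B)\le ke^{-\delta q}\le1/2.$$

On the other hand $|B|$ has mean $a=\alpha^qN$. By double transitivity, two given distinct coordinates both lie in $\tau B_0$ with probability at most $\alpha^2$. Thus $E|B|^2\le a+a^2$, and the Cauchy-Schwarz inequality gives $P(B\ne\emptyset)\ge a/(1+a)$. It follows that $a\le1$, that is $q\ell_j\ge\log N$. As $q\le2k\ln(2k)/j$, this is the stated bound.

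If $\log k=o(\log N)$, the bound shows that $\ell_{\lceil\eps k\rceil}\to\infty$, so the sequence is wide. It also gives
$$\Sigma(C)\le\frac{2k\ln(2k)(1+\ln k)}{\log N}.$$
This is $o(k)$ when $\log k=o(\sqrt{\log N})$, and Theorem \ref{thm2} completes the proof.

\end{document}
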